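\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{times}
\usepackage{paralist}
\usepackage{hyperref}

\spnewtheorem{procedure}{Procedure}{\bfseries}{\rmfamily}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\down}{\mathord{\downarrow}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\rdr}{\mathit{rd}}
\newcommand{\wrt}{\mathit{wr}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\HAck}{\mathbf{F}_{\omega^\omega}}

\title{A Dichotomy for Lossy Coverability on Arbitrary Networks with Finite-State Links and Whole Neighbourhood Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study graph transformation systems in which the nodes are finite-state processes, every edge is a finite-state link shared by its two endpoints, and a rule may test and relabel all links around a process at once. We determine the types of links for which parameterized coverability is decidable. The criterion, called tameness, is an effective condition on the cycles of the link type. For tame types, coverability over all network structures is decidable if links may be lost, which is the semantics of monotonic abstraction. It is also decidable without losses if the degree is bounded or if universal conditions never block. With the link type as part of the input, these three problems are $\HAck$-complete. For every type that is not tame, all three are undecidable. The forks of the Dining Philosophers, try-locks, tokens and single-writer registers are tame. A try-lock that can also be seen to be free without being taken is not.
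\end{abstract}

\section{Introduction}
Many distributed algorithms are meant to work on every network. Adjacent processes share a small object, such as a fork, a token or a register, and a process proceeds when some or all of the objects around it are in a suitable state. Delzanno and St\"uckrath \cite{DS14} model such algorithms by graph transformation rules with universally quantified conditions on the neighbourhood of a node. Their backward search over-approximates the system by allowing parts of the graph to be lost, and it comes in two variants. The first always terminates, but proves safety only for graphs whose paths have bounded length. The second covers all graphs, but need not terminate. It does terminate on the Distributed Dining Philosophers of \cite{NT13}, and so verifies this protocol on every network.

This raises the question of which protocols can be verified on all networks with a guarantee of termination. Decidability is usually obtained by restricting the shape of the network \cite{BDKSS12,DSZ10,KS14}, by letting it change arbitrarily \cite{DSTZ12}, or by bounding the number of communication phases \cite{DMS26}. We leave the network and the finite control of the processes arbitrary, and ask instead what two neighbours may share.

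A \emph{link type} is a finite set of edge labels together with the relabellings that each endpoint may perform. A protocol over a link type consists of rules by which a process changes its own state and operates on some or all of its links. A process may keep private information about each link, and it learns about its neighbours only through the links. We classify all link types (Theorem~\ref{thm:main}). If the type is \emph{tame}, then one can decide whether a given error graph can be covered in some network when links may be lost. The same holds without losses for networks of bounded degree, and for rules whose universal conditions never block. If the type is not tame, these problems are undecidable, already for processes that use two links and no quantification. Some restriction is needed in the absence of losses, because blocking conditions on arbitrarily many links give zero tests, whatever the link type is.

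For example, lossy coverability is decidable for \emph{every} protocol over the forks of \cite{DS14}, although the backward search diverges on some of them. It remains decidable if a philosopher can notice that the neighbour holds the fork. It becomes undecidable if, in addition, a philosopher can notice that the fork is free and leave it there.

The subgraph ordering is not a well-quasi-order on all networks, so we order the histories of a single link instead. The main step is a normal form: as far as safety is concerned, a tame link behaves like a lossy channel in one direction. This includes links over which both endpoints observe each other unboundedly often. It follows that every safe protocol has a proof by a regular assumption on link histories. Our procedure finds such an assumption by solving coverability problems on graphs with bounded paths. Conversely, every link type that is not tame lets a process check that a number has reached its neighbour without loss, and this is enough for undecidability. The longer proofs are collected in Appendix~\ref{app:proofs}.

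\section{Preliminaries}

\paragraph{Words}
We write $x \sub y$ if the word $x$ can be obtained from $y$ by deleting letters. The upward and downward closures of a set $L$ of words are $\up L$ and $\down L$. A sequence $x_0,x_1,\dots$ is \emph{bad} if there are no $l<l'$ with $x_l \sub x_{l'}$. Over a finite alphabet every bad sequence is finite \cite{Hig52}. Consequently $\up L$ and $\down L$ are regular for every $L$.

\paragraph{Rational relations}
A relation $\rho$ between words is \emph{rational} if a finite transducer accepts it. We write $\rho(L)$ and $\rho^{-1}(L)$ for the image and the preimage of $L$. Both are effectively regular if $L$ is regular.

\paragraph{UGTS}
A rule of a \emph{universally quantified graph transformation system} \cite{DS14} is a rewriting rule with a set of patterns attached to some of its nodes. To apply the rule, all unmatched edges at these nodes must be matched by copies of the patterns, and the copies are rewritten as well. We only need the subclass that is defined directly in Section~\ref{sec:model}.

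\paragraph{Complexity}
We use the fast-growing function classes $\mathcal{F}_\alpha$ and complexity classes $\mathbf{F}_\alpha$ of \cite{Sch16}. The class $\mathcal{F}_\omega$ contains the Ackermann function and is closed under composition. Reachability of a control location in a system with one lossy channel is $\HAck$-complete \cite{CS08a,Sch16}.

\section{Link Protocols with Universally Quantified Conditions}\label{sec:model}
We start with the protocol that motivates the model.

\begin{example}\label{ex:fork}
In the Dining Philosophers of \cite{DS14}, each edge is a fork. Number its endpoints $1$ and $2$. The fork is free ($F$) or owned by endpoint $k$ ($O_k$). Endpoint $k$ can take it ($F \to O_k$), check that it owns it ($O_k \to O_k$) and release it ($O_k \to F$). A hungry philosopher takes and releases single forks. To start eating, the philosopher performs the check on all incident forks in one step, and afterwards releases all of them in one step. An error graph consists of two adjacent eating philosophers.
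\end{example}

We separate the operations that an edge offers from the program that uses them.

\begin{definition}[Link type]
A \emph{link type} is a tuple $T=(S,S_0,\delta_1,\delta_2)$, where $S$ is a finite set of states, $\emptyset \ne S_0 \subseteq S$ is the set of initial states and $\delta_k \subseteq S\times S$ is the set of \emph{$k$-transitions}, those available to \emph{side} $k$. Transitions of different sides are regarded as different. We assume that every state is reachable from $S_0$.
\end{definition}

As in every graph rewriting rule, an operation matches the current label, so a process knows the source of each transition that it takes. Several kinds of links can be combined by a disjoint union.

\begin{definition}[Protocol]
A \emph{protocol} over $T$ has a finite set $Q$ of process states, a nonempty set $Q_0\subseteq Q$ of initial states, a finite set of \emph{marks} with an initial mark, and a finite set of rules. An \emph{action} is a tuple $(k,\mu,t,\mu')$, where $k$ is a side, $\mu,\mu'$ are marks and $t\in\delta_k\cup\{\varepsilon\}$. A \emph{rule} $(q,\theta_1\dots\theta_r,U,q')$ consists of two states $q,q'$, a list of $r\ge 0$ \emph{explicit} actions and a set $U$ of \emph{quantified} actions.
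\end{definition}

A \emph{configuration} is a finite simple graph, whose nodes are called \emph{processes} and whose edges are called \emph{links}. Each link has a \emph{port} of side $1$ at one endpoint and a port of side $2$ at the other. Processes carry states from $Q$, links carry states from $S$, and ports carry marks. A configuration is \emph{initial} if all these labels are initial; its shape is arbitrary.

\begin{definition}[Rule application]
An action $(k,\mu,t,\mu')$ is \emph{enabled} at a port of side $k$ with mark $\mu$ if $t=\varepsilon$ or the link is in the source state of $t$. It changes the mark to $\mu'$ and, if $t \neq \varepsilon$, moves the link to the target of $t$. To apply the rule $(q,\theta_1\dots\theta_r,U,q')$ at a process in state $q$, assign $\theta_1,\dots,\theta_r$ to distinct ports of the process and some action of $U$ to each of its other ports. All assigned actions must be enabled. They are executed in one step, and the process moves to $q'$.
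\end{definition}

A protocol is a UGTS. Process states are unary edges, a link is a binary edge labelled by its state and its two marks, and each action in $U$ gives finitely many quantified patterns. A rule is \emph{unquantified} if $U$ is the set of all actions $(k,\mu,\varepsilon,\mu)$. More generally, it is \emph{non-blocking} if $U$ contains an enabled action for every side, mark and link state.

\begin{definition}[Coverability]\label{def:cover}
Given a protocol and a configuration $G$, the \emph{error graph}, we ask whether some initial configuration can reach a configuration that contains $G$ as a labelled subgraph. We consider three versions.
\begin{compactitem}
\item \emph{Lossy coverability}: a step applies a rule or deletes a link.
\item \emph{Bounded-degree coverability}: a step applies a rule, and every process has at most $D$ ports, where $D\ge1$ is part of the input.
\item \emph{Non-blocking coverability}: a step applies a rule, and all rules are non-blocking.
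\end{compactitem}
\end{definition}

Lossy coverability is the question addressed by the backward search of \cite{DS14}, since closing upwards after each backward step amounts to allowing deletions \cite{ADR09}. Deleting a process has the same effect as deleting its links and never scheduling it. Non-blocking coverability is a special case of lossy coverability, because a link that never blocks can be kept instead of being deleted.

Without any of the three provisions the problem is undecidable for every $T$. The centre of a star can store a counter as the number of its ports with a certain mark, and can test it for zero by leaving this mark out of $U$. No link state is involved in this.

\begin{example}\label{ex:diverge}
The backward search without path bound can diverge over forks. Suppose that a process in state $A$ enters an error state by taking a fork, and that a process in state $W$ may release a fork only after taking one. Consider a path $p_0,\dots,p_{n+1}$ where $p_0$ is in state $A$, each $p_l$ with $1\le l\le n$ is in state $W$ and owns the fork towards $p_{l-1}$, the last fork is free and $p_{n+1}$ is idle. The error is coverable from this path, but not after deleting any link. So the set of predecessors of the error has no finite basis.
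\end{example}

\section{Tame Link Types}\label{sec:tame}
From now on $i$ and $j$ denote the two sides, in either order. We regard $T$ as a directed graph, and \emph{component} means strongly connected component. A \emph{walk} is a possibly empty sequence of consecutive transitions. It is \emph{initial} if it starts in $S_0$. A \emph{path} repeats no state, and a \emph{cycle} is a nonempty closed walk that repeats no state except at its ends. We speak of $k$-walks, $k$-paths and $k$-cycles if only $k$-transitions are used.

A \emph{$k$-view} is a word over $\delta_k$; the empty views of the two sides are distinguished. The $k$-view $w|_k$ of a walk $w$ is the subsequence of its $k$-transitions. A view need not be a walk, and the places where it jumps are all that one side learns about the other.

\begin{definition}[Gaps and clocks]
A \emph{$j$-gap from $a$ to $b$} is a walk $t\pi t'$, where $t,t'$ are $i$-transitions, $\pi$ is a $j$-walk from $a$ to $b$, and $a\ne b$. We call $a$ and $b$ its \emph{ends}. The gap is \emph{inner} if the whole walk $t\pi t'$ lies in one component.

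An \emph{$i$-clock} is a closed walk of one of the following two forms.
\begin{compactitem}
\item A \emph{ring} is a cycle with transitions of both sides.
\item An \emph{$i$-dumbbell} is a walk $\gamma\sigma\gamma'\sigma'$, where $\gamma$ and $\gamma'$ are $j$-cycles at states $s\neq s'$, and $\sigma$ and $\sigma'$ are $i$-paths from $s$ to $s'$ and from $s'$ to $s$.
\end{compactitem}
A closed walk $c$ \emph{bridges} a $j$-gap from $a$ to $b$ if some power of the word $c|_j$ has a factor that is a walk from $a$ to $b$.
\end{definition}

By repeating its part of an $i$-clock, side $j$ counts moves of side $i$. If side $i$ later observes a gap that the clock does not bridge, it knows that side $j$ has stopped counting.

\begin{definition}[Tameness]\label{def:tame}
A link type is \emph{tame} if the following holds for both choices of $i$. If $c$ is an $i$-clock from which some $j$-clock is reachable, then $c$ bridges every $j$-gap that is reachable from $c$.
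\end{definition}

Here a walk is reachable from $c$ if its first state is reachable from a state of $c$. A ring is a clock for both sides. Tameness is decidable, since there are finitely many clocks and bridging depends only on the ends of a gap. It is preserved by disjoint unions.

\begin{example}\label{ex:types}
\mbox{}
\begin{compactenum}
\item The fork of Example~\ref{ex:fork} has no clock, so it is tame.
\item A \emph{single-writer register} has $\delta_1=S\times S$ and $\delta_2=\{(s,s)\mid s\in S\}$. It has no $2$-clock, so it is tame.
\item A \emph{try-lock} is a fork where each side $i$ also has the transition $O_j\to O_j$. It has no ring. Every $i$-dumbbell contains the $j$-cycle $F\to O_j\to F$ at $F$, which bridges the $j$-gaps from $F$ to $O_j$ and from $O_j$ to $F$. There are no other $j$-gaps, so the try-lock is tame.
\item Add the $2$-transition $F\to F$ to the try-lock. The $1$-dumbbell built from the loops at $F$ and $O_1$ bridges no gap, so this type is not tame.
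\item A \emph{token} has states $O_1,O_2$ and $\delta_i=\{(O_i,O_i),(O_i,O_j)\}$. Its only clock is a ring that bridges all gaps, so it is tame. If the token carries a bit that is set whenever it is handed over, the type is not tame: the ring that keeps the bit at $0$ does not bridge a gap that sets it to $1$.
\end{compactenum}
\end{example}

\begin{theorem}\label{thm:main}
Let $T$ be a link type.
\begin{compactenum}
\item If $T$ is tame, then lossy, bounded-degree and non-blocking coverability are decidable for protocols over $T$. If the tame type is part of the input, each of these problems is $\HAck$-complete.
\item If $T$ is not tame, then all three problems are undecidable for protocols over $T$, even for unquantified rules, $D=2$ and error graphs with a single process.
\end{compactenum}
\end{theorem}

\subsection*{A Normal Form for Tame Links}
For an $i$-view $u$ and a $j$-view $v$ we write $u\bowtie v$ if they are the two views of an initial walk. We write $u\lhd v$ if $u\bowtie v'$ for some prefix $v'$ of $v$. Thus $u\lhd v$ says that a neighbour who is prepared to perform $v$ makes $u$ possible. We want to express these relations by the subword ordering. The first case is that of a side which is not observed inside any component, and so acts as a reader.

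\begin{lemma}\label{lem:oneway}
For every link type, side $i$ and state $e$ one can compute rational relations $\rdr_{i,e}$ and $\wrt_{i,e}$ with the following properties.
\begin{compactenum}[(a)]
\item If $(u,x)\in\rdr_{i,e}$, $(v,y)\in\wrt_{i,e}$ and $x\sub y$, then $u$ and $v$ are the $i$-view and the $j$-view of an initial walk ending in $e$.
\item If an initial walk ends in $e$ and contains no inner $i$-gap, then such $x$ and $y$ exist for its two views.
\end{compactenum}
\end{lemma}

For try-locks and tokens both sides are observed, and tameness has to be used. Let $E_{i,e}$ be the set of walks $w$ from $e$ such that $tw$ begins with an inner $i$-gap for some transition $t$. For $w\in E_{i,e}$ let $\obs(w)=b_1\dots b_n$, where the $l$-th $j$-gap in $w$ leads to $b_l$. This word records what side $i$ has to wait for. The next lemma says that it is irrelevant what side $j$ has to wait for.

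\begin{lemma}[Exchange]\label{lem:exchange}
Let $T$ be tame and let $e$ lie in a component that contains gaps of both sides. If $w,w'\in E_{i,e}$ and $\obs(w)\sub\obs(w')$, then there is a walk from $e$ whose $i$-view is $w|_i$ and whose $j$-view is a prefix of $w'|_j$.
\end{lemma}

\begin{proposition}[Normal form]\label{prop:normal}
For a tame type one can compute, in elementary time, an alphabet $\Gamma$ and rational relations $\rdr_0,\wrt_0,\rdr_1,\wrt_1$ between views and $\Gamma^*$ such that $u\bowtie v$ implies (N), and (N) implies $u\lhd v$, where (N) is the condition
\[
\exists x\sub y:\quad \big((u,x)\in\rdr_1 \wedge (v,y)\in\wrt_1\big)\ \vee\ \big((v,x)\in\rdr_0\wedge (u,y)\in\wrt_0\big). \tag{N}
\]
\end{proposition}

\section{A Procedure for Coverability on Arbitrary Networks}\label{sec:procedure}
Fix a protocol, an error graph $G$, and either the lossy or the bounded-degree semantics. To reason about parts of a network we allow \emph{loose ports}, which have a side and a mark but belong to no link. An action is enabled at a loose port whenever side and mark fit. Loose ports count towards the degree, and in the lossy semantics they can be deleted. A \emph{run} is a finite sequence of steps from an initial configuration. The \emph{view} of a port in a run is the sequence of transitions executed at it. A deleted port keeps the view that it had.

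\begin{definition}[Assumptions]
Let $Y$ be a set of views. A \emph{local $Y$-run} is a run of a single process with one loose \emph{main port} and any number of loose \emph{auxiliary ports}, such that the views of the auxiliary ports are in $Y$. A \emph{$Y$-run for $G$} is a run on the processes and links of $G$, extended by loose auxiliary ports with views in $Y$, at the end of which these processes and links are labelled as in $G$. The set $Y$ is \emph{inductive} if $u\in Y$ whenever $u\bowtie v$ and $v$ is the main view of a local $Y$-run.
\end{definition}

Let $X$ be the set of views of the loose port in runs of networks with exactly one loose port. Put $Y^*=\{u\mid u\bowtie v\text{ for some }v\in X\}$. These are the views that some environment makes possible.

\begin{lemma}\label{lem:compose}
For every link type the following hold.
\begin{compactenum}[(a)]
\item $X$ and $Y^*$ are prefix-closed, and the main view of every local $Y^*$-run is in $X$.
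\item If there is a $Y^*$-run for $G$, then $G$ is coverable.
\item If $Y$ is inductive and $G$ is coverable, then there is a $Y$-run for $G$.
\end{compactenum}
\end{lemma}

Let $T$ be tame. Since $X$ is prefix-closed, Proposition~\ref{prop:normal} gives
\begin{equation}\label{eq:ystar}
Y^*=\rdr_1^{-1}\big(\down\wrt_1(X)\big)\ \cup\ \wrt_0^{-1}\big(\up\rdr_0(X)\big).
\end{equation}
So $Y^*$ is regular, whatever $X$ is. Checking a regular assumption is a coverability problem on a fixed graph with pendant edges. This is a class of graphs with bounded paths, as in \cite{DS14}.

\begin{lemma}\label{lem:local}
Given finite automata for a prefix-closed set $Y$ and a set $Z$ of views, one can decide whether there is a $Y$-run for $G$ or a local $Y$-run with main view in $Z$, and find one if so. The time is bounded by a function in $\mathcal{F}_\omega$.
\end{lemma}

We do not compute $Y^*$. Instead we search among assumptions of the same form as~\eqref{eq:ystar}. A \emph{hypothesis} is a pair $H=(B,N)$ of finite subsets of $\Gamma^*$. Informally, $B$ lists inputs that suffice for some environment, and $N$ lists outputs that no environment produces. Let $Y_H$ be the prefix closure of
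\[
\rdr_1^{-1}(\Gamma^*\setminus\up N)\ \cup\ \wrt_0^{-1}(\up B),
\qquad\text{and let}\qquad
Z_H=\wrt_1^{-1}(\up N)\ \cup\ \rdr_0^{-1}(\Gamma^*\setminus\up B).
\]
A \emph{counterexample} to $H$ is a $Y_H$-run for $G$ or a local $Y_H$-run with main view in $Z_H$.

\begin{procedure}[Assumption Search]\label{proc:main}
\mbox{}\\
\textit{Input:} A tame link type, a protocol and an error graph $G$. The working set initially contains the hypothesis $(\emptyset,\emptyset)$.

\noindent\textit{Step:} Remove a hypothesis $H=(B,N)$ from the working set.
\begin{compactenum}
\item Look for a counterexample to $H$ by Lemma~\ref{lem:local}. If there is none, stop.
\item For each auxiliary port of the counterexample whose view is a prefix of a word in $\rdr_1^{-1}(\{x\})$ for some $x\notin\up N$, choose a shortest such $x$ and add $(B,N\cup\{x\})$.
\item If there is a main port, and its view is in $\rdr_0^{-1}(\{x\})$ for some $x\notin\up B$, choose a shortest such $x$ and add $(B\cup\{x\},N)$.
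\end{compactenum}
Repeat this while the working set is not empty.

\noindent\textit{Result:} ``Not coverable'' if the search stops in item 1, and ``coverable'' otherwise.
\end{procedure}

\begin{proposition}\label{prop:correct}
For tame link types, Procedure~\ref{proc:main} terminates and decides lossy and bounded-degree coverability. Both problems are in $\HAck$.
\end{proposition}

\begin{proof}
The hypotheses form a finitely branching tree. Along a branch, the words added to $B$ form a bad sequence, and so do the words added to $N$. By K\H{o}nig's Lemma the tree is finite.

Suppose that $H$ has no counterexample. Let $v$ be the main view of a local $Y_H$-run and let $u\bowtie v$. Then $v\notin Z_H$, and (N) holds for some $x\sub y$. In the first case of (N) we have $y\notin\up N$, hence $x\notin\up N$. In the second we have $x\in\up B$, hence $y\in\up B$. Either way $u\in Y_H$. So $Y_H$ is inductive, and $G$ is not coverable by Lemma~\ref{lem:compose}(c).

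Conversely, suppose that $G$ is not coverable. Call $(B,N)$ \emph{truthful} if $B\subseteq\rdr_0(X)$ and $N\cap\down\wrt_1(X)=\emptyset$. The root is truthful. As the tree is finite, it suffices to show that a truthful hypothesis with a counterexample has a truthful child. If some word chosen in item 2 is outside $\down\wrt_1(X)$, it gives such a child. Otherwise all auxiliary views are in $Y^*$, by \eqref{eq:ystar}, the inclusion $B\subseteq\rdr_0(X)$ and prefix closure. By Lemma~\ref{lem:compose}(b) and (a), the counterexample is then a local run with a main view $v\in X$. Since $N\cap\down\wrt_1(X)=\emptyset$, we have $v\notin\wrt_1^{-1}(\up N)$. So item 3 applies and adds a word of $\rdr_0(X)$ to $B$, which gives a truthful child.

The running time is estimated in Appendix~\ref{app:proofs}. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}
A link type that is not tame supports one of two ways of passing a number from side $i$ to side $j$. Either the number arrives exactly, or it may shrink and a second number, which may also shrink, can be sent back.

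\begin{lemma}\label{lem:roundtrip}
If $T$ is not tame, there are a side $i$ and an initial walk $w_0\,c\,w_1\,d$, with $c$ and $d$ closed, that have the following property. Put
\[
u(n,n')=(w_0c^nw_1d^{n'})|_i \qquad\text{and}\qquad v(m,m')=(w_0c^mw_1d^{m'})|_j .
\]
Let $n,m\ge1$ and $n',m'\ge0$, and let $u(n,n')\bowtie v'$ for a prefix $v'$ of $v(m,m')$. Then
\begin{compactenum}[(a)]
\item $v'$ is longer than $(w_0c^m)|_j$, and $m\le n$;
\item $m=n$ if $d$ is empty, and $n'\le m'$ otherwise.
\end{compactenum}
\end{lemma}

We let a chain of processes simulate a counter machine, one step per process. If numbers may shrink, the chain then undoes the computation and compares the result with the starting value. This way of detecting losses is taken from Schmitz and Zetzsche \cite{SZ19}, with the chain in the role of their stack.

\begin{proposition}\label{prop:undec}
If $T$ is not tame, the three problems of Definition~\ref{def:cover} are undecidable over $T$, even for unquantified rules, $D=2$ and error graphs with a single process.
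\end{proposition}

For tame types we adapt a simulation of lossy channels from \cite{GMW24}.

\begin{proposition}\label{prop:hard}
The three problems of Definition~\ref{def:cover} are $\HAck$-hard over single-writer registers whose set of values is part of the input.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:main}]
Non-blocking coverability is a special case of lossy coverability, and single-writer registers are tame. So the first part follows from Propositions~\ref{prop:correct} and~\ref{prop:hard}. The second part is Proposition~\ref{prop:undec}. \qed
\end{proof}

\section{Conclusions and Related Work}
We have classified the finite-state links over which protocols with whole neighbourhood operations have a decidable lossy coverability problem on all networks. The same boundary holds without losses for bounded degree and for non-blocking rules. The result concerns a subclass of the systems of \cite{DS14}: links are binary, and rules are star-shaped, do not read the states of neighbours and create no nodes or links. We leave open the classification of hyperedges and the exact complexity for each fixed tame type. The procedure has not been implemented.

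Coverability on graphs with bounded paths is treated in \cite{BDKSS12,DSZ10,KS14}, and recent complexity bounds are given in \cite{BS26}. For reliable broadcast the problem is undecidable even on acyclic networks \cite{AAR13}. Delpy, Muscholl and Sutre \cite{DMS26} study rendez-vous on trees, where they bound the depth or the number of phases. Our networks may contain cycles and long paths, and a link may be used any number of times. Systems in which all processes share one register are studied in \cite{EGM13}. It is known that processes sharing several locks can simulate synchronous communication \cite{KIG05,MMW23}. Example~\ref{ex:types} shows where undecidability begins with one lock per edge. Chambart and Schnoebelen \cite{CS08b} classify fixed topologies of lossy and perfect channels, whereas we fix the primitive and quantify over topologies.

The closest decidability result is that of Guillou, Mascle and Waldburger \cite{GMW24} for unreliable broadcast with registers that store identifiers. They unfold runs into trees, compare the behaviours of subtrees by the subword ordering, and obtain $\HAck$-completeness. Their model has one fixed primitive, and a process remembers boundedly many partners at a time. Subword closures were used earlier by Atig, Bouajjani and Touili \cite{ABT08} for fixed acyclic networks in which processes observe each other. Lemma~\ref{lem:oneway} builds on this idea. As far as we know, the tameness criterion, the Exchange Lemma and the resulting dichotomy are new.

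Several other ingredients are classical. Views are a form of the transition traces of Brookes \cite{Bro96}. Lemma~\ref{lem:compose} combines the unfolding of anonymous networks \cite{Ang80} with local assume-guarantee reasoning as in \cite{NT13}, applied to histories instead of states. The way in which Procedure~\ref{proc:main} grows finite bases from counterexamples follows Valk and Jantzen \cite{VJ85}, and branching over the premises and the conclusion of a counterexample is familiar from invariant learning \cite{GLMN14}.

\newpage
\appendix

\section{Known Bounds on Bad Sequences}\label{app:bounds}
The following results are needed only for the complexity bounds. Bad sequences of vectors are defined with respect to the componentwise order. We write $F_{h,\alpha}$ for the fast-growing functions with base function $F_{h,0}=h$ \cite{Sch16}.

\begin{lemma}[\cite{FFSS11}]\label{lem:dickson}
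Let $A$ be a finite set ordered by equality. Consider the bad sequences in $A\times\nat^k$ whose $l$-th vector has entries at most $lr$. Their length is bounded by a fixed function in $\mathcal{F}_\omega$ applied to $|A|+k+r$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 5.1 and (37)]{SS11}}]\label{lem:higman}
Let $g(x+1)\ge g(x)+1\ge x+2$ for all $x$, let $h(x)=x\cdot g(x)$, and let $p\ge2$ and $n\ge1$. A bad sequence $x_0,x_1,\dots$ of words over $p$ letters with $|x_l|<g^l(n)$ has length at most $F_{h,\omega^{p-1}}((p-1)n)$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4.2(i)]{Sch16}}]\label{lem:relative}
Let $h\in\mathcal{F}_\beta$ be strictly increasing and let $q\in\mathcal{F}_{\gamma}$ with $\gamma<\alpha$. Every problem that is decidable in time $F_{h,\alpha}(q(n))$ belongs to $\mathbf{F}_{\beta+1+\alpha}$.
\end{lemma}

\section{Proofs}\label{app:proofs}
We first describe components without rings. For states $s,s'$ of a component $C$, write $s\sim_k s'$ if there is a $k$-walk from $s$ to $s'$. A state is \emph{shared} if it lies on a $1$-cycle and on a $2$-cycle.

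\begin{lemma}\label{lem:noring}
Let $C$ be a component without a ring.
\begin{compactenum}[(a)]
\item Every $k$-transition in $C$ lies on a $k$-cycle, and $\sim_k$ is an equivalence on $C$.
\item If a walk joins two states of a $\sim_k$-class $K$ and uses no $k$-transition inside $K$, it is closed. In particular, $s\sim_1s'$ and $s\sim_2s'$ imply $s=s'$.
\item $C$ contains an $i$-gap from $s$ to $s'$ if and only if $s,s'$ are distinct shared states with $s\sim_is'$. In that case any two $j$-cycles at $s$ and $s'$ extend to an $i$-dumbbell.
\end{compactenum}
Moreover, an arbitrary component contains an $i$-gap if and only if it contains an $i$-clock.
\end{lemma}

\begin{proof}
Every transition in $C$ lies on a cycle, and this cycle uses only one side. This gives (a), and (c) follows from (a).

For (b), take a shortest such walk with distinct ends. It is a path, and its interior states are outside $K$. Its first transition is not a $k$-transition, since that would lie inside $K$. Closing the path by a $k$-path inside $K$ gives a ring, a contradiction.

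Finally, if $c$ is an $i$-clock then $cc$ contains an $i$-gap. A component with an $i$-gap contains a ring or, by (c), an $i$-dumbbell. \qed
\end{proof}

\subsection*{The Normal Form}

\begin{proof}[of Lemma~\ref{lem:oneway}]
A \emph{shape} $\tau$ consists of distinct components $C_1,\dots,C_r$, states $e_l,p_l,p_l',f_l\in C_l$ with $e_1\in S_0$ and $f_r=e$, and transitions $t_l$ from $f_l$ to $e_{l+1}$ for $l<r$. There are at most exponentially many shapes. We use shapes and states as letters.

Let $(u,\tau x_1\dots x_r)\in\rdr_{i,e}$ if $u=u_1\,(t_1|_i)\,u_2\cdots(t_{r-1}|_i)\,u_r$, where for each $l$
\[
u_l=\alpha\gamma_1\cdots\gamma_m\beta,\qquad x_l=z_1\dots z_m .
\]
Here $m\ge0$, $\alpha$ is an $i$-walk from $e_l$ to $p_l$, $\beta$ is an $i$-walk from $p'_l$ to $f_l$, and $\gamma_1,\dots,\gamma_m$ are closed $i$-walks at the states $z_1,\dots,z_m\in C_l$.

Let $(v,\tau y_1\dots y_r)\in\wrt_{i,e}$ if $v=v_1\,(t_1|_j)\,v_2\cdots(t_{r-1}|_j)\,v_r$, where $v_l$ is a $j$-walk from $p_l$ to $p_l'$ and $y_l$ is the sequence of its $|v_l|+1$ states. Both relations are rational.

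(a) If $x\sub y$, the two shapes are equal, and $x_l\sub y_l$ for each $l$ because the components are disjoint. Insert the walks $\gamma_1,\dots,\gamma_m$ into $v_l$ at the matched positions, and put $\alpha$ before and $\beta$ after the result. This is a walk from $e_l$ to $f_l$ with views $u_l$ and $v_l$. Join these walks by the transitions $t_l$.

(b) Consider the part of the walk in one component. If it has no $j$-transition, take it as $\alpha$ and let $p_l=p_l'=f_l$. Otherwise let $\alpha$ be the part before the first $j$-transition and $\beta$ the part after the last one. Each maximal nonempty factor of $i$-transitions in between is closed, since there is no inner $i$-gap. Take these factors as $\gamma_1,\dots,\gamma_m$. The $j$-transitions form a walk $v_l$, and $x_l\sub y_l$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:exchange}]
Let $C$ be the component of $e$. It contains clocks of both sides by Lemma~\ref{lem:noring}. Hence tameness gives, for both sides $k$:
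\begin{quote}
$(*)$ Every $k$-clock in $C$ bridges every gap of the other side that is reachable from $C$.
\end{quote}
In particular the ends of all such gaps lie in $C$. Let the $l$-th $j$-gap of $w$ lead from $a_l$ to $b_l$, for $1\le l\le n$, and put $b_0=e$. Then $w|_i=\sigma_0\sigma_1\cdots\sigma_n$, where $\sigma_l$ is a nonempty $i$-walk that starts in $b_l$ and, for $l<n$, ends in $a_{l+1}$. If $n=0$, then $w|_i$ is itself the required walk. Let $n\ge1$. It suffices to find a walk from $e$ to $b_n$ whose $i$-view is $\sigma_0\cdots\sigma_{n-1}$ and whose $j$-view is a prefix of $w'|_j$, since $\sigma_n$ can then be appended.

\medskip\noindent\emph{Case 1: $C$ contains a ring $c$.}
Divide $c$ cyclically into maximal paths of one side, called \emph{arcs}. Distinct arcs of the same side have no common state. By $(*)$, every $k$-gap reachable from $C$ leads from a state of a $k$-arc to a later state of the same arc. Call the ends of these gaps, for both sides, \emph{checkpoints}. By $(*)$ every ring in $C$ contains all checkpoints. We claim:
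\begin{quote}
$(\dagger)$ If $s$ precedes $s'$ on a $k$-arc, then every $k$-walk from $s$ to $s'$ visits the checkpoints between $s$ and $s'$ in their order on the arc.
\end{quote}
Let the arc lead from $p$ to $p'$, and suppose that such a walk misses a checkpoint $z$ between $s$ and $s'$. Then some $k$-path $\pi$ from $p$ to $p'$ misses $z$. Suppose that $\pi$ meets a state of $c$ outside the arc. From there follow $c$ to the first state $b$ at which $c$ continues with the other side. Then $b$ is outside the arc, and there is a $k$-gap from $p$ to $b$, which is impossible. So replacing the arc by $\pi$ gives a ring without $z$, which is also impossible. Thus each checkpoint is visited. Applying this again to the rest of the walk after a visit to the first checkpoint, and so on, proves $(\dagger)$.

Cut off $w$ and $w'$ just before the final transition of their last $j$-gap, and call the results $\hat w$ and $\hat w'$. Note that $\hat w|_i=\sigma_0\cdots\sigma_{n-1}$. A \emph{segment} is a maximal factor of one side. Each segment of $\hat w$ or $\hat w'$ is closed or is the middle part of a gap; for the first segment this holds by the definition of $E_{i,e}$. Unroll $c$ from $e$ into an infinite walk. We can follow the ends of the segments on it: a closed segment keeps the position, and any other segment advances it within an arc of its own side.

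From $b_{l-1}$ to $b_l$, the walk $\hat w$ advances within at most one $i$-arc and then within one $j$-arc. The advance is therefore between $1$ and $|c|$. Hence the $l$-th $j$-gap of $\hat w$ ends at the first position with state $b_l$ strictly after the position of $b_{l-1}$. The $j$-gaps of $\hat w'$ end at strictly increasing positive positions. Since $\obs(w)\sub\obs(w')$, it follows by induction on $l$ that $\hat w'$ advances at least as far as $\hat w$.

Cut both walks into nonempty pieces, cutting after each segment that advances to the end of an arc. The $l$-th pieces of both walks belong to the same arc and start at the same state. In a piece that belongs to a $k$-arc, the $k$-view is a walk from the start to the end of the piece. The other view is a sequence of closed walks at checkpoints, in their order on the arc. Let $\hat w$ have $m$ pieces. Then $\hat w'$ has at least $m$ pieces.

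For $l<m$ the two $l$-th pieces also end at the same state. Take the $i$-view of the piece of $\hat w$ and the $j$-view of the piece of $\hat w'$. One of them is a walk through the arc, and by $(\dagger)$ the closed walks of the other can be inserted into it.

The $m$-th piece of $\hat w$ belongs to a $j$-arc and ends in $b_n$. The $m$-th piece of $\hat w'$ gets at least as far, so by $(\dagger)$ a prefix of its $j$-view is a walk to $b_n$. By $(\dagger)$ again, the closed $i$-walks of the $m$-th piece of $\hat w$ can be inserted into this prefix. The concatenation of the $m$ walks is the walk that we need.

\medskip\noindent\emph{Case 2: $C$ contains no ring.}
We first derive the following statement, which also holds with $i$ and $j$ exchanged.
\begin{quote}
$(\ddagger)$ Let $s\sim_is'$ be distinct shared states, and let a $j$-gap from $a$ to $b$ be reachable from $C$. Then exactly one of $s,s'$ is $\sim_j$-equivalent to $a$. Every nonempty closed $j$-walk at that state visits $a$ and afterwards takes a transition into $b$.
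\end{quote}
Choose any $j$-cycles $\gamma$ at $s$ and $\gamma'$ at $s'$. By $(*)$ a dumbbell containing them bridges the gap. Since $s\ne s'$, the bridging factor lies within $\gamma$ or within $\gamma'$. By Lemma~\ref{lem:noring}(b) we have $s\not\sim_js'$, so the class of $a$ determines which of the two it is, independently of the choice. Every nonempty closed walk at a state contains a cycle at that state as a subword. This proves $(\ddagger)$.

The letters of $\obs(w')$ are targets of distinct $j$-transitions of $w'$, in order. So we can factorize $w'=\omega_0\cdots\omega_{n-1}\omega'$ greedily, such that the last transition of $\omega_l$ is its first $j$-transition into $b_{l+1}$. Fix $l<n$ and write $\sigma,\omega,a,b$ for $\sigma_l,\omega_l,a_{l+1},b_{l+1}$. Both $\sigma$ and $\omega$ start in $b_l$ and lie in $C$. We construct a walk from $b_l$ to $b$ with views $\sigma$ and $\omega|_j$. Concatenating these walks for all $l$ finishes the proof. Let $I$ and $J$ be the $\sim_i$-class and the $\sim_j$-class of $a$. Note that $a$ is shared, $b_l\in I$ and $I\cap J=\{a\}$.

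\emph{The walk $\sigma$ visits all shared states of $I$.}
By $(\ddagger)$, any two distinct shared states of $I$ include $a$. So there is at most one shared state $z\ne a$ in $I$. Suppose that it exists. If $l=0$, then $\sigma$ begins with the middle part of an inner $i$-gap, so it visits two distinct shared states, and one is $z$. If $l\ge1$, then $a_l\sim_jb_l$ are distinct shared states. Either $b_l=z$, or $b_l=a$ and $\sigma$ is a nonempty closed $i$-walk at $b_l$. In the latter case apply $(\ddagger)$, with the sides exchanged, to $a_l,b_l$ and the $i$-gap from $a$ to $z$. It shows that $\sigma$ visits $z$.

Call the $j$-transitions inside $J$ the \emph{$J$-transitions}. The last transition of $\omega$ is one of them. Write $\omega=\omega^-\omega^+$, where $\omega^+$ begins with the first $J$-transition.

\emph{The view $\omega^-|_j$ is empty or a closed walk at a shared state of $I$.}
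Put an $i$-walk from $a$ to $b_l$ before $\omega^-$. By Lemma~\ref{lem:noring}(b) the result is closed, so $\omega^-$ ends in $a$. An $i$-gap within $\omega^-$ would have both ends outside $J$, contrary to $(\ddagger)$. So if $\omega^-|_j$ is not empty, it is a $j$-walk. Its first state is $\sim_i$-equivalent to $b_l$ and its last state to $a$, so both lie in $I$. By Lemma~\ref{lem:noring}(b) they are equal. This state is shared, since $I$ contains the nonempty $i$-walk $\sigma$.

\emph{The view $\omega^+|_j$ is a walk from $a$ to $b$.}
By Lemma~\ref{lem:noring}(b), the factor of $\omega^+$ between two consecutive $J$-transitions is a closed walk at some $s\in J$. So the $J$-transitions form a walk from $a$ to $b$. Suppose that one of the factors in between contains a $j$-transition. Then there is an inner $i$-gap from $s$ to a state outside $J$, and $(\ddagger)$ applies to the closed $j$-walks at $s$. The $J$-transitions before the factor form a nonempty walk $\lambda$ from $a$ to $s$ with no transition into $b$. Let $\kappa$ be a shortest $j$-walk from $s$ to $a$. The closed walk $\kappa\lambda$ takes no transition into $b$ after its first visit to $a$. This contradicts $(\ddagger)$.

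Now insert $\omega^-|_j$ into $\sigma$ and append $\omega^+|_j$. This is the required walk. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:normal}]
We form unions of pairs of relations by giving each pair its own new letter, which both relations put at the start of their output. An embedding $x\sub y$ then forces $x$ and $y$ to come from the same pair.

Let $(\rdr_0,\wrt_0)$ be the union of the pairs $(\rdr_{i,e},\wrt_{i,e})$ over all $i$ and $e$. Let $(\rdr_1,\wrt_1)$ be the union of these pairs and of one more pair for each side $i$ and each state $e$ of a component with gaps of both sides, namely
\begin{align*}
&\{(u_0\,(w|_i),\ x_0\,\obs(w)) \mid (u_0,x_0)\in\rdr_{i,e},\ w\in E_{i,e}\},\\
&\{(v_0\,(w'|_j),\ y_0\,\obs(w')) \mid (v_0,y_0)\in\wrt_{i,e},\ w'\in E_{i,e}\}.
\end{align*}
Here $\obs$ is written in a new copy of the alphabet $S$. The set $E_{i,e}$ is regular, and views and $\obs$ are computed from a walk by finite transducers. So these relations are rational. By Lemmas~\ref{lem:oneway}(a) and~\ref{lem:exchange}, (N) implies $u\lhd v$.

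Now let $u$ and $v$ be the $i$-view and the $j$-view of an initial walk. If the walk has no inner $i$-gap, Lemma~\ref{lem:oneway}(b) gives the first case of (N). If it has no inner $j$-gap, the same lemma gives the second case.

Otherwise consider its first inner $i$-gap and any of its inner $j$-gaps. If they lay in different components, the earlier component would contain a clock from which a clock and a gap of the other side in the later component are reachable. This gap is not bridged, contrary to tameness. So they lie in one component. Cut the walk after the first transition of the $i$-gap, at a state $e$. Lemma~\ref{lem:oneway}(b) applies to the first part, and the second part is in $E_{i,e}$. Taking it as both $w$ and $w'$ gives the first case of (N). \qed
\end{proof}

\subsection*{The Procedure}

\begin{proof}[of Lemma~\ref{lem:compose}]
A step adds at most one letter to each view, so $X$ is prefix-closed. If $u\bowtie v$ and $u'$ is a prefix of $u$, then $u'\lhd v$. So $Y^*$ is prefix-closed too.

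Let $\rho$ be a run in which some loose port has a view $u\in Y^*$. Choose a run $\rho'$ of a disjoint network whose only loose port has a view $v$ with $u\bowtie v$, witnessed by the initial walk $w$. We may assume that $\rho'$ is empty or ends with the last step that extends $v$. Join the two ports to a link that starts in the first state of $w$. The graph stays simple and no degree changes. Cut each of the two runs after every step that extends the view of its port. Arrange these pieces in the order given by $w$, and append the remainder of $\rho$. Each piece uses the state of the new link only in its last step, and $w$ guarantees that this step is enabled. If $\rho$ deletes the port, it does so in the remainder, and we delete the link there. We obtain a run that agrees with $\rho$ on the old processes and has one loose port less. Doing this for all auxiliary ports proves (a) and (b).

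For (c) we show that in a run without loose ports the view of every port is in $Y$. We use induction on the length of the run. Both empty views are in $Y$, as witnessed by the empty local run without auxiliary ports. A deletion changes no view. Suppose that the last step applies a rule at a process $p$, and consider a port of $p$ on a link to $p'$. The views at $p'$ are not changed by this step, so they are in $Y$. Hence the restriction of the run to $p'$ is a local $Y$-run whose main port is the one towards $p$. The two views of the link are related by $\bowtie$, so the view at $p$ is in $Y$. Finally, restrict a run that covers $G$ to the processes and links matched by $G$, and let the other ports of these processes be loose. This is a $Y$-run for $G$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:local}]
Since $Y$ is prefix-closed, we may trim its automaton and make all states accepting. Let each auxiliary port carry a state of this automaton, which is updated with every transition executed at the port. Treat the main port in the same way with the automaton for $Z$. Up to isomorphism, a configuration is now an element of $A\times\nat^k$. The finite set $A$ describes the processes, the links and the main port. The vector counts the auxiliary ports by process, side, mark and automaton state. The numbers $|A|$ and $k$ are at most exponential, and the goal is a condition on the $A$-part. For bounded degree this is a finite search.

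In the lossy case take a successful run with the least number $n$ of rule applications. It deletes no link of $G$, and we may assume that it does not delete the main port. Let $K_l$ be the configuration after the $l$-th application, restricted to those auxiliary ports that receive an explicit action in a later application. Then $K_0$ is initial, $K_n$ meets the goal, and $K_{l-1}$ leads to $K_l$ by one application followed by deletions. If $K_{l'}\le K_l$ for some $l<l'$, deletions alone would lead from $K_l$ to $K_{l'}$, contrary to the choice of $n$. So $K_n,K_{n-1},\dots,K_0$ is bad. If $r$ bounds the number of explicit actions in a rule, then $K_{n-l}$ has at most $lr$ auxiliary ports. Lemma~\ref{lem:dickson} bounds $n$, and thereby the number of ports needed. An exhaustive search up to these bounds proves the claim. \qed
\end{proof}

\begin{proof}[of the time bound in Proposition~\ref{prop:correct}]
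Let $n$ be the size of the input. Automata for $Y_H$ and $Z_H$ can be computed in elementary time from the input and $H$. The words chosen in items 2 and 3 can be computed in elementary time from these and the counterexample. So by Lemma~\ref{lem:local} there is a function $g\in\mathcal{F}_\omega$ with the following property. If the input and $H$ together have size at most $m$, then the step for $H$ takes time less than $g(m)$, and the input together with any child of $H$ has size less than $g(m)$. We may assume that $g$ satisfies the hypothesis of Lemma~\ref{lem:higman} and that $g(m)\ge2^m$.

Along a branch, put one of two new letters before each added word, according to whether it is added to $B$ or to $N$. This gives a bad sequence over $p=|\Gamma|+2$ letters whose $l$-th word is shorter than $g^l(g(n))$. By Lemma~\ref{lem:higman} the depth of the tree is at most $L=F_{h,\omega^{p-1}}(p\,g(n))$. Its branching degree and the time per node are at most $g^{L+1}(n)$. The total time is therefore bounded by a constant number of applications of $F_{h,\omega^{p-1}}$ to $p\,g(n)$. For large $n$ this is at most
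\[
F_{h,\omega^{p-1}+1}(p\,g(n))\ \le\ F_{h,\omega^\omega}(p\,g(n)).
\]
Here $h\in\mathcal{F}_\omega$ and $p$ is elementary in $n$. Since $\omega+1+\omega^\omega=\omega^\omega$, Lemma~\ref{lem:relative} gives the result. \qed
\end{proof}

\subsection*{The Lower Bounds}

\begin{proof}[of Lemma~\ref{lem:roundtrip}]
Say that a closed walk $c$ \emph{counts side $i$ at $s$} if exactly one occurrence of an $i$-transition in $c$ has source $s$, and $cc$ contains an $i$-gap from $s$. In that case, if the $j$-view of a walk has the factor $(c|_j)^m$, then during this factor the walk takes at least $m-1$ many $i$-transitions with source $s$. Every $i$-clock counts side $i$: a ring does so at the start of an $i$-arc, and a dumbbell at $s$. Counting and bridging are not affected by rotating $c$.

We first show that, for a suitable naming of the sides, there is a closed walk $c$ that counts side $i$ and does not bridge some $j$-gap $\xi$ reachable from $c$, and such that
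\begin{compactenum}[(A)]
\item $c$ also counts side $j$, or
\item $\xi$ is inner.
\end{compactenum}
As $T$ is not tame, there is an $i$-clock $c$ from which a $j$-clock and an unbridged $j$-gap $\xi$ are reachable. Let $C$ be the component of $c$. If $c$ is a ring, (A) holds. So let $c=\gamma\sigma\gamma'\sigma'$ be a dumbbell at $s,s'$. If $C$ contains a ring, this ring cannot bridge both the $i$-gap from $s$ to $s'$ and the one from $s'$ to $s$. Then (A) holds for the ring with the sides exchanged. So assume that $C$ contains no ring.

Some inner $j$-gap is reachable from $c$, since a $j$-clock is. If $c$ does not bridge it, we take it as $\xi$ and (B) holds. Otherwise its two ends lie on $\gamma$, say. They are shared, and one of them, $z$, differs from $s$. Insert an $i$-cycle at $z$ into $\gamma$. This leaves the $j$-view of $c$ unchanged, so $\xi$ is still not bridged. By Lemma~\ref{lem:noring}(b), the inserted cycle avoids $s$ and $\gamma'$ avoids $z$. So the new walk counts side $i$ at $s$ and side $j$ at $z$, and (A) holds.

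Let $w_0$ be a shortest initial walk to a state of $c$, and rotate $c$ so that it starts there. Let $w_1$ be a walk from this state that ends with $\xi=t\pi t'$. In case (A) let $d$ be empty. Otherwise let $d$ be a $j$-clock in the component of $\xi$, and extend $w_1$ to the start of $d$. Put $K=|w_0|+|w_1|+2$.

Let $w$ be an initial walk that witnesses $u(n,n')\bowtie v'$. It begins with $w_0$. Indeed, if $w_0$ is not empty, the sources of its transitions are distinct and lie outside $c$, and the start of $w_0$ is the only initial state on $w_0$ or $c$. Until $w_0$ is completed, the next transition of either side belongs to $w_0$ or $c$, so only the next transition of $w_0$ fits.

Consider the occurrences of $t$ and $t'$ in $w$ that come from $\xi$. The $j$-transitions between them form a walk between the ends of $\xi$, and they form a factor of $v'$ after $w_0|_j$. Since $c$ does not bridge $\xi$, this factor does not lie within $(c|_j)^m$. So before $t'$, side $j$ has performed $(w_0c^m)|_j$ and at least one further transition. This is the first claim of (a).

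Before $t'$, side $i$ has performed only a prefix of $(w_0c^nw_1)|_i$. Since $c$ counts side $i$, we get $m-1\le n+K-2$. In case (A), $c$ counts side $j$ and $d$ is empty, so also $n-1\le m+K-2$. Otherwise side $i$ performs $(d|_i)^{n'}$ after $t'$, when side $j$ has only a part of $(w_1d^{m'})|_j$ left. Since $d$ counts side $j$, we get $n'-1\le m'+K-2$.

Finally replace $c$ and $d$ by $c^K$ and $d^K$. Then the first inequality becomes $Km-1\le Kn+K-2$, which gives $m\le n$. The other two give $n\le m$ and $n'\le m'$ in the same way. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:undec}]
An \emph{instruction} is a pair of functions $f(k)=\alpha k+\beta$ and $g(k)=\alpha'k+\beta'$ with positive integer coefficients. It allows the steps $f(k)\to g(k)$ for all $k\ge0$. Given finitely many instructions and $n_0,n_f\ge1$, call $n$ \emph{good} if $n\to^*n_f$. It is undecidable whether $n_0$ is good. To see this, encode the configuration $(q,x,y)$ of a two-counter machine \cite{Min67} with states $1,\dots,M$ as $M2^x3^y+q$. An increment, a decrement and a zero test of the first counter become
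\[
Mk+q\to2Mk+q',\qquad 2Mk+q\to Mk+q',\qquad M(2k+1)+q\to M(2k+1)+q'.
\]
The second counter is treated in the same way, with $3k+1$ and $3k+2$ for the zero test.

Take $i,w_0,c,w_1,d$ from Lemma~\ref{lem:roundtrip}. Each process first chooses one of three roles. As far as its role requires, it marks one port of side $j$ as its \emph{upper} port and one port of side $i$ as its \emph{lower} port. It never uses other ports. To perform a walk on a port means to execute, one by one, the transitions of the walk that belong to the side of the port.
\begin{compactitem}
\item A \emph{root} performs $w_0c^{n_0}w_1d^{n_0}$ on its lower port and then enters the error state.
\item A \emph{leaf} performs $w_0c^{n_f}w_1d^{n_f}$ on its upper port.
\item A \emph{relay} chooses an instruction $(f,g)$ and runs three phases.
\begin{compactenum}
\item It performs $w_0c^\beta$ above and $w_0c^{\beta'}$ below. Then, any number of times, it performs $c^\alpha$ above and $c^{\alpha'}$ below.
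\item It performs $w_1$ below and then $w_1$ above.
\item It performs $d^{\beta'}$ below and then $d^\beta$ above. Then, any number of times, it performs $d^{\alpha'}$ below and then $d^\alpha$ above.
\end{compactenum}
\end{compactitem}
All rules are unquantified. We show that in each semantics the error state is coverable if and only if $n_0$ is good.

A leaf shows that $u(n_f,n_f)\in Y^*$. A relay can have the lower view $u(g(k),g(k))$ together with the upper view $v(f(k),f(k))$. By Lemma~\ref{lem:compose}(a) and induction, $u(n,n)\in Y^*$ for every good $n$. So if $n_0$ is good, the error is coverable by Lemma~\ref{lem:compose}(b), with $D=2$ and without deletions.

Conversely, consider any run, possibly with deletions. Say that a relay or leaf has \emph{answered with $m$} once it has performed $w_0c^m$ and then the first $j$-transition of $w_1$ on its upper port. Suppose that a process has performed $w_0c^nw_1$ on its lower port. This view requires a transition of side $j$, so the port is linked to the upper port of a relay or leaf. By Lemma~\ref{lem:roundtrip}(a) this neighbour has already answered, with some $\bar m\le n$.

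Let $d$ be empty. Then $\bar m=n$. By induction on the time of answering, every process answers with a good number. Hence $n_0$ is good if a root enters the error state.

Let $d$ be nonempty. We claim that if a process answers with $m$, its upper view always remains a prefix of $v(m,m)$, and even of $v(m,m-1)$ if $m$ is not good. Again we use induction on the time of answering. The claim is clear for a leaf. Suppose that a relay answers with $m=f(k)$. Its lower neighbour has answered earlier, with $\bar m\le g(k)$. Whenever the relay has completed $d^{g(k')}$ below, Lemma~\ref{lem:roundtrip}(b) and the induction hypothesis give
\[
g(k')\le\bar m\le g(k).
\]
If $m$ is not good, neither is $g(k)$. Then either $\bar m<g(k)$, or $\bar m$ is not good and $g(k')<\bar m$. So $k'\le k$, and $k'<k$ if $m$ is not good. The upper view of the relay is a prefix of $v(m,0)$ or of $v(m,f(k'))$ for such a $k'$. As $f$ is strictly increasing and $m\ge1$, the claim follows.

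If a root enters the error state, its neighbour has answered with some $\bar m\le n_0$. By the claim and Lemma~\ref{lem:roundtrip}(b) we have $n_0\le\bar m$, and $n_0<\bar m$ if $\bar m$ is not good. So $n_0=\bar m$ is good. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:hard}]
Take a system with one lossy channel, initially empty. The register values are its control locations, its messages and an initial value $\#$. The \emph{code} of the configuration $(q,a_1\dots a_n)$ is $q\,a_1\#\dots a_n\#$. Each process marks at most one port of side $2$ as its input and one port of side $1$ as its output. It either writes the code of the initial configuration, or it chooses a transition from $q$ to $q'$ and proceeds as follows. It reads $q$. If the transition receives $a$, it reads $a\#$. It then writes $q'$ and copies any number of blocks $b\#$, reading each block before writing it. If the transition sends $a$, it finally writes $a\#$. A process that writes the target location enters the error state. All rules are unquantified.

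A code starts with a location, and adjacent letters of a code are different. So the sequence of values read on a link is a subword of the sequence written on it. By induction on time, every nonempty sequence written on a link is a prefix of the code of a reachable configuration of the lossy channel system. Conversely, every computation of that system is simulated by a path of processes, one for each step, by Lemma~\ref{lem:compose}(a) and (b). So in each of the three semantics, with $D=2$ for bounded degree, the error state is coverable if and only if the target location is reachable. \qed
\end{proof}

\end{document}
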